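# Cutting-Plane Training of Deep ReLU Networks Costs One More Layer or Exponential Width

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed dimension, cutting-plane methods train a linear classifier on $n$ points with $O(\log n)$ cuts. Zhang, Zhang and Pilanci extended these methods to ReLU networks by adding neurons for every activation pattern of the data. We show that a large increase in width is unavoidable, at every depth and for every algorithm, unless a layer is added. Let a teacher network of depth $L$ and width $m\ge10$ label $n$ points in dimension $d\ge4$. Training a student of the same depth and of width at most $\lfloor m/4d\rfloor^d$ takes $\Omega(n)$ cuts in the worst case, even when the student can represent the teacher exactly. For $L=2$ this holds at every fixed width. A student with one more layer and polynomial width needs only $\Theta(\log n)$ cuts. The lower bounds allow arbitrary weights, skip connections and unlimited computation. They remain exponential in $d$ when the data have polynomially many bits.

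## 1 Introduction

A cutting-plane method keeps track of the models that are consistent with the data seen so far, and tests a center of this set. Whichever point the center misclassifies, the resulting cut removes a constant fraction of the set. For linear classifiers, convexity supplies such a center (Grünbaum, 1960), and the method converges geometrically.

The consistent weights of a neural network do not form a convex set. Zhang, Zhang and Pilanci (2025) recover convexity by assigning neurons to every activation pattern of the data, and they prove geometric contraction of volume in the enlarged space. The required width grows with the dataset and is exponential in the dimension. Their implementation therefore subsamples the patterns, which they list as its first limitation. This leaves a basic question open: does a network of reasonable size have a center at all?

We answer this question at every depth. We construct families of small networks such that every network of the same depth, up to exponential width, admits a cut that removes at most one member of the family. No rule for choosing patterns or centers can avoid this, while one additional layer removes the obstruction. The result is a depth separation for training, in a setting where the shallower network already represents the target.

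## 2 Notation

We write $[n]=\{1,\dots,n\}$ and $(t)_+=\max(t,0)$, and $e_j$ is the $j$-th unit vector. For an affine function $g(x)=\langle a,x\rangle+c$, put $\|g\|=\|a\|_1+|c|$. Then $|g|\le\|g\|$ on $[-1,1]^d$, and $|g(x)-g(x')|\le\|g\|\,\|x-x'\|_\infty$.

The class $\mathcal N(L,m)$ consists of the ReLU networks $\mathbb R^d\to\mathbb R$ with $L-1$ hidden layers of at most $m$ neurons each. Weights and biases are arbitrary reals. In the larger class $\mathcal N^+(L,m)$, every layer, including the output, may also read the input and all earlier layers. A network $f$ labels $x$ with $+1$ if $f(x)>0$ and with $-1$ otherwise.

## 3 Preliminaries

**Cutting-Plane Training.** The learner knows a finite pool $X\subset\mathbb R^d$, which is labeled by an unknown *teacher* in $\mathcal N(L,m)$. In each round it proposes a *student* from a class $\mathcal S$. Training stops if the student labels all of $X$ correctly. Otherwise an oracle returns some misclassified point, and this counts as one *cut*. This is the equivalence-query model of Angluin (1988). Let $T(n,\mathcal S)$ be the least number of cuts that a learner can guarantee for all pools of at most $n$ points, all teachers and all oracles.

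**Cutting Planes with Linear Models.** Let $\mu$ be a probability measure on the teachers. Call a student a *$q$-center* of $\mu$ if, at every pool point, the teachers that disagree with it have mass at most $q$. Every cut at a $q$-center keeps at most a fraction $q$ of the mass. For linear classifiers, the centroid of a convex body is a $(1-1/e)$-center of its uniform measure. This fact underlies the method of Louche and Ralaivola (2015).

**Cutting Planes with Lifted Networks (Zhang et al., 2025).** With $P$ activation patterns, the lifted two-layer model yields a student with $2P$ neurons. Theorem 6.3 of that paper shows that every active cut contracts the lifted volume by the factor $1-1/e$. When the patterns are subsampled, the lifted space need not contain the teacher, so this contraction need not lead to a correct classifier.

**Cutting Planes with Arbitrary Students (This Work).** We allow any learner, including one that chooses new patterns after every cut. For fixed $d\ge4$, $m\ge10$ and $L\ge2$, our results are as follows.

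| Student depth | Student width | Number of cuts |
|---|---|---|
| $L=2$ | any fixed $M\ge m$ | $\Theta(n)$ |
| $L\ge3$ | $m\le M\le\lfloor m/4d\rfloor^d$ | $\Theta(n)$ |
| $L\ge3$ | $O_{d,L}(m^{d+1}\log m)$ suffices | $\Theta(\log n)$ |
| $L+1$ | $O(mdL\log(mdL))$ suffices | $\Theta(\log n)$ |

A learner that proposes any consistent teacher never receives the same point twice, so it makes at most $n$ cuts. In the first two rows, no algorithm improves on the order of this trivial bound. These two rows are the main contribution. The last two build on known majority-vote arguments and show that the lower bounds are nearly sharp.

**Outline.** Section 4 gives the two-layer construction, and Section 5 extends it to every depth. Section 6 proves convergence guarantees, and Section 7 discusses limitations. Prior work and the longer proofs are in the appendices.

## 4 Key Observation: Two-Layer Networks Cannot Represent Their Own Consensus

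**Definition 4.1 (Trap).** An *$N$-trap against $\mathcal S$* is a finite labeled pool in $[-1,1]^d$, together with teachers $g_1,\dots,g_N$, such that:

1. each pool point is mislabeled by at most one of the teachers;
2. each student in $\mathcal S$ mislabels some pool point.

A trap is a strong form of the approximate fingerprints of Angluin (1990), and the next argument is hers.

**Proposition 4.2.** *On an $N$-trap, every learner with students in $\mathcal S$ can be forced to make $N-1$ cuts. The uniform measure on the teachers has no $q$-center in $\mathcal S$ with $q<1-1/N$.*

*Proof.* The oracle returns a point where the student contradicts the trap's label. At least $N-1$ teachers disagree with the student there, which gives the second claim. Each answer excludes at most one teacher, so some teacher is consistent with the first $N-1$ answers. ∎

The same proof allows the learner to request labels of pool points, provided each request is counted. Against a uniformly random teacher, it also shows that a randomized learner needs $(N-1)/2$ rounds in expectation.

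**Theorem 4.3 (No Fixed Width Suffices).** *There is an absolute constant $C$ with the following property. For all $M,N\ge1$, there is an $N$-trap in $\mathbb R^4$ against $\mathcal N^+(2,M)$ with at most $(2M)^CN$ points. Its teachers lie in $\mathcal N(2,10)$, have $O(\log N)$-bit weights, and do not depend on $M$.*

*Proof.* See Appendix C.1. ∎

Thus two-layer students of width $n^{o(1)}$ need $n^{1-o(1)}$ cuts. Moreover, the teachers do not depend on $M$. If the oracle may return any point of $[-1,1]^4$, it can therefore force $N-1$ cuts against two-layer students of *unlimited* finite width.

The coordinates in Theorem 4.3 have more than $M$ bits. A second construction avoids this.

**Theorem 4.4 (Polynomial Precision).** *Let $d\ge3$ and $5M^2\le\lfloor m/4d\rfloor^{d-2}$. For every $N$, there is an $N$-trap in $\mathbb R^d$ against $\mathcal N^+(2,M)$ with teachers in $\mathcal N(2,m)$. All coordinates and teacher weights are rationals with $O(\log N+d^4\log^2m)$ bits.*

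*Proof.* See Appendix C.2. ∎

In both constructions the input is a pair $(x,v)$ with $v\in\mathbb R^2$, and the teachers have the form
$$g_\theta(x,v)=h(x)+s_\theta(v).$$
The function $s_\theta$ is supported on a thin strip through the origin, whose direction depends on $\theta$. All the strips agree on two small *islands* near the origin. On a surrounding *fence*, each point lies in at most one strip. The consensus of the teachers is therefore $h(x)$ plus a bump with no strip attached.

A two-layer student cannot produce such a bump, because every activation line that passes near an island also crosses the fence. The difficulty is that the pool constrains only signs, while the student may use nearly identical neurons with huge cancelling weights. An average-case argument cannot give the result either: under any distribution on a trap, some teacher has error at most $1/N$. We choose $h$ so that signs control values, and then apply a rigidity lemma (Lemma B.2) that holds for all weights.

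## 5 Lower Bounds for Deep Neural Networks

To pass to greater depth, we adapt the copying argument of Safran (2026).

**Proposition 5.1.** *Let $R=\lfloor m/4d\rfloor$ and $1\le M\le R^d$. Suppose there is an $N$-trap in $\mathbb R^d$ against $\mathcal N^+(L,M)$ with teachers in $\mathcal N(L,m)$. Then there is one against $\mathcal N^+(L+1,M)$ with teachers in $\mathcal N(L+1,m)$. The pool grows by the factor $(2R)^d$.*

*Proof.* See Appendix D.1. ∎

**Theorem 5.2 (Linearly Many Cuts).** *Fix $d\ge4$, $m\ge10$, $L\ge2$ and $M\ge1$. If $L=2$, or if $M\le\lfloor m/4d\rfloor^d$, then*
$$T\big(n,\mathcal N^+(L,M)\big)=\Omega(n).$$
*The implied constant depends only on $d,m,L,M$.*

*Proof.* Pad the trap of Theorem 4.3 with zero coordinates, and apply Proposition 5.1 $L-2$ times. The resulting pool has $O(N)$ points. Now apply Proposition 4.2. ∎

**Theorem 5.3 (Exponential Width or Exponentially Many Cuts).** *Let $d\ge3$, $L\ge2$ and $5M^2\le\lfloor m/4d\rfloor^{d-2}$. For every $N$, there are a pool and $N$ teachers in $\mathcal N(L,m)$ on which every learner with students in $\mathcal N^+(L,M)$ needs $N-1$ cuts. Coordinates and teacher weights have*
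$$O(\log N+Ld^3\log m+d^4\log^2m)$$
*bits. In particular, for teachers of width $8d$, students of the same depth and of width at most $2^{d/2-3}$ need $2^d-1$ cuts on data with $\mathrm{poly}(d,L)$ bits.*

*Proof.* Argue in the same way, starting from Theorem 4.4. Appendix D.1 gives the bit count. For the last claim take $m=8d$ and $N=2^d$. ∎

These bounds also hold for regression. At each point of our traps, all but at most one of the teachers take the same nonzero value. If the tolerance is below the smallest magnitude of these values, every sign error is a regression cut.

## 6 Centers and Convergence Guarantees

Let $Q=\lceil C'dL\log(dLm)\rceil$, where $C'$ is a large absolute constant. Let $P_m=\sum_{i\le d}\binom mi$, which bounds the number of activation patterns of a teacher's first layer.

**Theorem 6.1 (Existence of Centers).** *Let $m,L\ge2$. Every probability measure on the labelings of a finite pool by $\mathcal N(L,m)$ has a $3/5$-center in $\mathcal N(L+1,Qm)$. If $L\ge3$, it also has one in $\mathcal N(L,Q(P_m+2)m)$.*

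*Proof.* See Appendix D.2. ∎

These centers implement the halving method (Littlestone, 1988).

> **Algorithm 1: Training with Network Centers**
> 1. Let $\mathcal T$ be the set of labelings of $X$ by $\mathcal N(L,m)$.
> 2. Propose a $3/5$-center of the uniform measure on $\mathcal T$.
> 3. If the oracle returns a point, delete the labelings that are wrong there and go to step 2.

**Corollary 6.2 (Geometric Convergence).** *With either student class of Theorem 6.1, Algorithm 1 makes $O(WL\log W\cdot\log n)$ cuts, where $W$ is the number of teacher parameters. For a fixed architecture, the order $\log n$ is optimal.*

*Proof.* The teachers have VC dimension $O(WL\log W)$ (Bartlett et al., 2019). By Sauer's lemma, initially $\log|\mathcal T|=O(WL\log W\cdot\log n)$. Each cut multiplies $|\mathcal T|$ by at most $3/5$, and the true labeling is never deleted. Conversely, thresholds on $n$ collinear points force $\lfloor\log_2n\rfloor$ cuts for any student class (Littlestone, 1988). ∎

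The pool in the last claim of Theorem 5.3 has $\log n=\mathrm{poly}(d,L)$. On that pool, one extra layer makes both the width and the number of cuts polynomial.

## 7 Conclusion and Limitation

A guarantee of constant progress from every cut requires either an extra layer or very large width. For two layers, the width must grow with the data, as it does in the lifted program of Zhang et al. (2025). For fixed $d\ge4$ and $L\ge3$, the necessary width lies between constant multiples of $m^d$ and $m^{d+1}\log m$.

The results have three limitations.

1. The lower bounds concern a worst-case oracle, which is the setting of Grünbaum-type guarantees. They do not cover a prescribed oracle, such as one that returns the most confident mistake. For random counterexamples, and more generally for symmetric oracles, logarithmically many cuts suffice in expectation with the teacher's own architecture (Angluin and Dohrn, 2017; Braverman et al., 2026).
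2. Corollary 6.2 bounds the number of cuts, and makes no claim of computational efficiency.
3. We do not determine the exact exponent between $d$ and $d+1$, or whether Theorem 4.3 holds in dimensions 2 and 3.

## A Prior Work

**Learning from Counterexamples.** Hanneke et al. (2021) characterize the number of cuts, up to polynomial factors, by the Littlestone dimension and the dual Helly number. In their terms, our traps show that the dual Helly number of $\mathcal N(L,m)$ relative to $\mathcal N^+(L,M)$ is infinite in the range of Theorem 5.2. They also show that majority votes of size proportional to the dual VC dimension always suffice. The first part of Theorem 6.1 is an instance of that idea.

Lower bounds for restricted hypotheses were known for intersections of halfplanes (Maass and Turán, 1994) and for DNF formulas (Angluin, 1990; Hellerstein and Raghavan, 2005). For DNF, depth-three hypotheses remove the obstruction (Bshouty et al., 1996). For neural networks, Daniely et al. (2025) study mistake bounds with unrestricted predictors, and Doron-Arad et al. (2026) prove computational hardness of proper online regression. We know of no earlier information-theoretic separation between students of the teacher's depth and deeper students for ReLU networks.

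**Depth Separation.** Safran (2026) proves that depth $L+1$ and width $O(d^4)$ can represent functions that depth $L$ cannot approximate without exponential width. His proof places $2^d$ small copies of a hard function in general position and collapses the student's first layer, following a principle of Safran et al. (2024). Lemma B.1 and Proposition 5.1 are a grid version of that argument. A separation of expressive power does not by itself give a trap, because our teachers must have the student's own depth. The new ingredients are Lemma B.2 and Theorems 4.3 and 4.4.

**Two-Layer Networks.** The lifting by activation patterns comes from Pilanci and Ergen (2020). It is known that a nonzero two-layer ReLU network on the plane cannot have compact support (see Ongie et al., 2020). Lemma B.2 is a finite, quantitative relative of this fact that uses only signs.

## B Key Definitions and Lemmas

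### B.1 Points That Avoid Hyperplanes

**Lemma B.1.** *For integers $k,R\ge1$, there are a number $\alpha>0$, a set $Z\subset[0,1)^k\cap\alpha\mathbb Z^k$ of $(2R)^k$ points, and a two-layer map $\Phi:\mathbb R^k\to\mathbb R^k$ with $4kR$ neurons, such that:*

1. *$1/\alpha$ is an integer and $\log(1/\alpha)=O(k^3\log(2R))$.*
2. *The cubes $z+[-\alpha,\alpha]^k$, $z\in Z$, are disjoint subsets of $[-1,1]^k$, and $\Phi(z+\xi)=\xi$ on each of them.*
3. *For any family of at most $R^k$ affine functions, some $z\in Z$ satisfies $|g(z)|\ge\alpha\|g\|$ for every $g$ in the family.*

*Proof.* Put $r=2R$, $H=kr^{k(k+1)}+1$, $\Delta=4krH$ and $\alpha=1/((k+2)!\,\Delta^k)$. For $j\in[k]$ and $0\le a<r$, let
$$b_{j,a}=\frac ar e_j+\frac{\omega_{j,a}}{\Delta},\qquad \omega_{j,a}\in\{0,\dots,H-1\}^k.$$
Let $Z$ consist of the points $z_s=\sum_jb_{j,s_j}$ for $s\in\{0,\dots,r-1\}^k$. Coordinate $j$ of $z_s$ lies in $[s_j/r,(s_j+\frac14)/r)$. Since $\alpha\le1/(4r)$, the cubes are disjoint and lie in $[-1,1]^k$.

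Let $\chi_a$ be the two-neuron ramp that is $0$ up to $(a-\frac12)/r$ and $1$ from $(a-\frac14)/r$ on. On the cube around $z_s$, the value $\chi_a(x_j)$ is $1$ if $a\le s_j$ and $0$ otherwise. Hence
$$\Phi(x)=x-\sum_{j=1}^k\Big(b_{j,0}+\sum_{a=1}^{r-1}(b_{j,a}-b_{j,a-1})\chi_a(x_j)\Big)$$
satisfies claim 2. It uses $2r$ neurons per coordinate, including two for $x_j$ itself.

It remains to choose the $\omega_{j,a}$. Encode each $s$ by the indicator vector of $\{(j,s_j):j\in[k]\}$ in $\{0,1\}^{kr}$. If the codes of $s^0,\dots,s^k$ are affinely independent, then $\det[z_{s^i}-z_{s^0}]_{i\in[k]}$ is a nonzero polynomial of degree at most $k$ in the entries of the $\omega_{j,a}$. The product of all these polynomials has degree less than $H$, so some admissible choice makes them all nonzero. Each then has magnitude at least $\Delta^{-k}$. For such a tuple and any affine $g$, Cramer's rule gives
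$$\|g\|\le(k+1)(k+1)!\,\Delta^k\max_i|g(z_{s^i})|\le\alpha^{-1}\max_i|g(z_{s^i})|.$$
So the codes of those $s$ with $|g(z_s)|<\alpha\|g\|$ lie in an affine space of dimension at most $k-1$. Such a space contains at most $2^{k-1}$ zero-one vectors. Since $2^{k-1}R^k<|Z|$, claim 3 follows. ∎

### B.2 The Fence, the Islands and the Strips

Fix integers $M,N,K\ge1$, and let $\alpha$ be the reciprocal of a positive integer. Let $E$ and $\beta$ be the set and the constant that Lemma B.1 gives for $k=2$ and $R=5M$. Thus $|E|=100M^2$ and $1/\beta=(2M)^{O(1)}$.

For an affine $g$ on $\mathbb R^2$, a point $c\in[-1,1]^2$ and $0<r\le1$, we have $\|g\|\le(2/r)\|g(c+r\,\cdot)\|$. Hence, for any list of at most $25M^2$ pairs $(g,c)$, a single $\omega\in E$ satisfies
$$|g(c+r\omega)|\ge\tfrac12\beta r\|g\|\qquad\text{for every pair.}\tag{1}$$

Define the following numbers, all of which are reciprocals of integers:
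$$\rho=\frac1{50N},\quad\tau=\frac{\alpha\beta}{16},\quad\delta_t=\tau\rho\Big(\frac\tau4\Big)^t,\quad\kappa=\frac{\tau\delta_K}2,\quad\eta=\frac{\alpha\kappa^2}{360M^2}.$$

**Fence.** Consider the squares $\omega/8+[-\frac12,\frac12]^2$ for $\omega\in E$. Divide each side into steps of length $\delta_K$. Call the division points, including the corners, *posts*. The fence $V$ consists of the points $q$, $q+\kappa e_1$ and $q+\kappa e_2$ for all posts $q$. Then $|V|\le1200M^2/\delta_K$, and $\frac14\le\|v\|_\infty\le1$ on $V$.

**Islands.** Put $Y^\pm=(0,\pm2\rho)+\rho E$. Both sets lie inside every square.

**Strips.** Let $\psi$ be the odd function equal to $t$ on $[0,1]$, to $1$ on $[1,3]$, to $4-t$ on $[3,4]$, and to $0$ beyond $4$. It needs six neurons. For $\theta\in[N]$ put
$$s_\theta(v)=\psi\big((v_2-\theta v_1/N)/\rho\big).$$
Then
$$s_\theta=\pm1\text{ on }Y^\pm,\qquad\text{and each }v\in V\text{ has }s_\theta(v)\ne0\text{ for at most one }\theta.\tag{2}$$
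Indeed, on $Y^\pm$ the argument of $\psi$ lies in $\pm[1,3]$. If two strips are nonzero at $v$, then $|v_1|<8\rho N$ and $|v_2|<12\rho N$, so $\|v\|_\infty<\frac14$.

### B.3 Rigidity

Write inputs as $(x,v)\in\mathbb R^k\times\mathbb R^2$, and let $u$ be the first unit vector of $\mathbb R^k$. The next lemma says that if the decision boundary passes close to $x=z$ all along the fence, then it does so on the islands too.

**Lemma B.2.** *Let $f=A+\sum_iw_i(\ell_i)_+$ have at most $M$ neurons, where $A$ and the $\ell_i$ are affine and $\|\ell_i\|=1$. Take $K=\lfloor\log_2M\rfloor+2$. If no $\ell_i$ depends on $x$, one may take $K=1$ instead. There is a family $\mathcal G$ of at most $5M^2$ linear combinations of the $\ell_i$ with the following property.*

*Let $z\in[-1,1]^k$ satisfy*
$$\|g(z,\cdot)\|\ge\alpha\|g\|\qquad\text{for all }g\in\mathcal G.\tag{3}$$
*Call $v$ safe if $|\ell_i(z,v)|\ge\kappa$ for all $i$. Suppose that every safe $v\in V$ satisfies*
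$$f(z-\eta u,v)\le0<f(z+\eta u,v).\tag{4}$$
*Then each of $Y^+$ and $Y^-$ contains a safe point $p$ with $f(z-\kappa u,p)<0<f(z+\kappa u,p)$.*

*Proof.* For $j\in\{1,2\}$, write $\partial_j=\partial/\partial v_j$. Let $I_j=\{i:\partial_j\ell_i\ne0\}$, and put $\ell_i^j=\ell_i/\partial_j\ell_i$ for $i\in I_j$. A *$j$-cluster at scale $\delta$* is a connected component of the graph on $I_j$ that joins $i$ and $i'$ when $\|\ell_i^j-\ell_{i'}^j\|<\delta$. The *jump* of a $j$-cluster $C$ is the affine function
$$J_C=\sum_{i\in C}w_i\operatorname{sign}(\partial_j\ell_i)\,\ell_i.$$
For fixed $j$, any two clusters are nested or disjoint, so there are fewer than $2M$ clusters over all scales. Let $\mathcal G$ consist of the $\ell_i$, the differences $\ell_i^j-\ell_{i'}^j$ with $i<i'$, and all the jumps. Then $|\mathcal G|\le M+M(M-1)+4M\le5M^2$.

By (1) and (3), one of the squares satisfies
$$|g(z,q)|\ge\tau\|g\|\qquad\text{for all }g\in\mathcal G\text{ and all four corners }q.\tag{5}$$
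Fix this square. Likewise, the island under consideration contains a point $p$ with $|\ell_i(z,p)|\ge\alpha\beta\rho/2\ge\delta_0$ for all $i$.

When no $\ell_i(z,q)$ vanishes, let $A_q$ be the affine function that equals $f$ near $(z,q)$. Let $D(q)$ be its slope in the direction $u$.

**Step 1: the local functions are small on the plane $x=z$.** Parametrize a side as $c+\lambda e_j$ with $0\le\lambda\le1$. Neuron $i\in I_j$ vanishes at $\lambda_i=-\ell_i^j(z,c)$. The other neurons have constant nonzero sign on this side. By (5),
$$\tau\|\ell_i^j-\ell_{i'}^j\|\le|\lambda_i-\lambda_{i'}|\le\|\ell_i^j-\ell_{i'}^j\|.\tag{6}$$
Call a post of this side *$t$-clear* if its parameter is at distance at least $\delta_t$ from every $\lambda_i$. A $t$-clear post is also $(t+1)$-clear. The corners are $0$-clear, by (5) and $|\partial_j\ell_i|\le1$.

Let $q$ be $K$-clear. If $\ell_i(z,\cdot)$ has the same sign at both ends of the side, then $|\ell_i(z,q)|\ge\tau$. Otherwise $|\partial_j\ell_i|\ge2\tau$, so $|\ell_i(z,q)|\ge2\tau\delta_K$. In both cases $|\ell_i(z,q)|\ge2\kappa$.

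Hence the three points $v\in\{q,q+\kappa e_1,q+\kappa e_2\}$ are safe, and $f=A_q$ at $(z\pm\eta u,v)$. Condition (4) gives $D(q)>0$ and $|A_q(z,v)|\le\eta D(q)$ at these three points. Both partial derivatives of $A_q(z,\cdot)$ then have magnitude at most $2\eta D(q)/\kappa$, so
$$\|A_q(z,\cdot)\|\le\frac{9\eta}{\kappa}D(q)=\frac{\alpha\kappa}{40M^2}D(q).\tag{7}$$

**Step 2: each cluster has a small jump.** Let $t<K$, and let $q$ precede $q'$ among the $t$-clear posts of a side. By the upper bound in (6), two neurons joined at scale $\delta_t$ cannot vanish on opposite sides of $q$ or of $q'$. So the neurons that vanish between $q$ and $q'$ form a union of $j$-clusters at scale $\delta_t$, and
$$A_{q'}-A_q=\sum_CJ_C.\tag{8}$$

Fix one of these clusters $C$. Order the neurons that vanish between $q$ and $q'$ by $\lambda_i$. The members of $C$ form at most $M$ maximal runs. By the lower bound in (6), each run is at distance at least $\tau\delta_t=4\delta_{t+1}$ from the neighboring neurons outside $C$. Each such gap contains a $(t+1)$-clear post.

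Using $q$ or $q'$ where a run has no neighbor, we can thus bracket each run by two $(t+1)$-clear posts with no other neuron vanishing between them. Hence $J_C$ is a sum of at most $M$ differences of local functions at such posts. Let $D^*$ be the largest value of $D$ at the $(t+1)$-clear posts in $[q,q']$. By (3) and (7),
$$\|J_C\|\le\alpha^{-1}\|J_C(z,\cdot)\|\le\frac{\kappa}{20M}D^*.\tag{9}$$

**Step 3: the slopes are comparable.** Call two $K$-clear posts on a side *unbalanced* if one has at least twice the slope $D$ of the other. We claim that no two $1$-clear posts are unbalanced. If no $\ell_i$ depends on $x$, then $D$ is constant and the claim is immediate.

Otherwise, let $q,q'$ be unbalanced and $t$-clear with $t<K$, and let $\bar D$ be the larger of their slopes. By (8) and (9),
$$\bar D/2\le|D(q')-D(q)|\le D^*/20.$$
So some $(t+1)$-clear post $q''$ strictly between them has $D(q'')\ge10\bar D$. Both pairs $(q,q'')$ and $(q'',q')$ are unbalanced. One of them encloses at most half of the neurons that vanish between $q$ and $q'$.

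Starting at $t=1$, we may repeat this $K-1>\log_2M$ times. We reach an unbalanced pair with no neuron vanishing between its posts. Their local functions are equal, which is a contradiction. This proves the claim.

Fix a corner $q_0$. The claim gives $D\le4D(q_0)$ at all $1$-clear posts of the square. Apply (9) with $t=0$ to the two corners of a side parallel to $e_j$. Every $j$-cluster at scale $\delta_0$ whose neurons vanish on that side then satisfies
$$\|J_C\|\le\frac{\kappa}{5M}D(q_0).\tag{10}$$

**Step 4: passing to the island.** Give each neuron the vector of signs of $\ell_i(z,\cdot)$ at the four corners and at $p$. Group the neurons by this vector, identifying opposite vectors. Only groups whose signs differ at $p$ and $q_0$ contribute to $A_p-A_{q_0}$. Let $G$ be such a group. Since $p$ lies in the square, there is a side on which every member of $G$ changes sign. Say this side is parallel to $e_j$, so that $G\subseteq I_j$.

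Let $i\in G$ and $i'\in I_j\setminus G$. Then $\ell_i^j$ and $\ell_{i'}^j$ have opposite signs at one of the five points, and both have magnitude at least $\delta_0$ there. Hence $\|\ell_i^j-\ell_{i'}^j\|\ge2\delta_0$. It follows that $G$ is a union of $j$-clusters at scale $\delta_0$, each of which satisfies (10).

The sign of $\partial_j\ell_i$ equals the sign of $\ell_i$ at the far corner of the side. So $\operatorname{sign}(\partial_j\ell_i)\cdot\operatorname{sign}\ell_i(z,p)$ is constant on $G$. The contribution of $G$ to $A_p-A_{q_0}$ is therefore
$$\sum_{i\in G}w_i\operatorname{sign}(\ell_i(z,p))\,\ell_i=\pm\sum_{C\subseteq G}J_C.$$
At most $M$ clusters occur over all groups, so $\|A_p-A_{q_0}\|\le\kappa D(q_0)/5$. Together with (7), this gives
$$D(p)\ge D(q_0)/2,\qquad|A_p(z,p)|\le\kappa D(q_0)/4.$$
Finally, $\delta_0\ge2\kappa$. So $p$ is safe, and $f(z\pm\kappa u,p)=A_p(z,p)\pm\kappa D(p)$ has the required signs. ∎

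## C Deferred Proofs in Section 4

### C.1 Proof of Theorem 4.3

**Construction.** Use Appendix B.2 with $\alpha=1$ and $K=1$. Put
$$\Lambda=\frac{2\kappa}{\eta},\qquad r_t=\Big(\frac{\beta\kappa}{8\Lambda}\Big)^t,\qquad U^+=(\tfrac12,0)+\tfrac14E,\qquad U^-=(0,\tfrac12)+\tfrac14E.$$
The pool consists of all $(x,v)\in\mathbb R^2\times\mathbb R^2$ with
$$x=\pm\lambda r_t\xi,\quad\lambda\in\{1,\Lambda\},\quad t\in[M+1],\quad\xi\in U^+\cup U^-,\quad v\in V\cup Y^+\cup Y^-.$$
It has at most $(2M)^{O(1)}N$ points. If $v\in V$, the label is $+1$ for $\xi\in U^+$ and $-1$ for $\xi\in U^-$. This is the sign of $|x_1|-|x_2|$. If $v\in Y^\pm$, the label is $\pm1$.

The teachers are
$$g_\theta(x,v)=|x_1|-|x_2|+s_\theta(v),\qquad\theta\in[N].$$
They have ten neurons and $O(\log N)$-bit weights, and they do not depend on $M$. Since $\|x\|_\infty\le\frac34$ on the pool, (2) gives the first trap condition.

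**Separating the variables.** Suppose that a student
$$f(x,v)=A(x,v)+\sum_{i=1}^Mw_i\big(\langle a_i,x\rangle+\ell_i(v)\big)_+$$
labels the whole pool correctly. By (1), choose $\xi^\pm\in U^\pm$ with $|\langle a_i,\xi^\pm\rangle|\ge\beta\|a_i\|_1/8$ for all $i$.

The $M+1$ open intervals $(\beta r_t/8,\ \Lambda r_t/\kappa)$ are disjoint. One of them contains none of the ratios $\|\ell_i\|/\|a_i\|_1$ with $a_i\ne0$. Write $r$ for the corresponding $r_t$. Every neuron is then of one of two types:

- type $x$, if $\|\ell_i\|\le\beta r\|a_i\|_1/8$;
- type $v$, if $\ell_i\ne0$ and $\Lambda r\|a_i\|_1\le\kappa\|\ell_i\|$.

Call $v\in[-1,1]^2$ safe if $|\ell_i(v)|\ge\kappa\|\ell_i\|$ for every neuron of type $v$. The sum $(b+a)_++(b-a)_+$ equals $b+|a|$ if $|a|\ge|b|$, and $2b_+$ if $|a|\le|b|$. So for safe $v$ and $\lambda\in\{1,\Lambda\}$,
$$f(\lambda r\xi^\pm,v)+f(-\lambda r\xi^\pm,v)=c(v)+\lambda H^\pm,\tag{11}$$
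where
$$c(v)=2A(0,v)+\sum_{\text{type }x}w_i\ell_i(v)+2\sum_{\text{type }v}w_i(\ell_i(v))_+,\qquad H^\pm=r\sum_{\text{type }x}w_i|\langle a_i,\xi^\pm\rangle|.$$

**Applying rigidity.** Let $H=\max(|H^+|,|H^-|)$. At a safe $v\in V$, the labels and (11) with $\lambda=1$ give
$$c(v)+H^+>0\ge c(v)+H^-.$$
This implies $H>0$ and $|c(v)|\le H$. Hence the network $\tilde f(y,v)=c(v)+2Hy/\eta$ on $\mathbb R\times\mathbb R^2$ satisfies (4) at $z=0$. Its neurons depend only on $v$. So, once they are normalized, (3) holds with $\alpha=1$, and $K=1$ is allowed. Lemma B.2 gives safe points $p^\pm\in Y^\pm$ with
$$|c(p^\pm)|<2H\kappa/\eta=\Lambda H.$$

Now use (11) with $\lambda=\Lambda$ on the islands. For both signs $\sigma$, the labels give $c(p^+)+\Lambda H^\sigma>0\ge c(p^-)+\Lambda H^\sigma$. Therefore
$$-\Lambda H<-c(p^+)<\Lambda H^\sigma\le-c(p^-)<\Lambda H.$$
So $|H^+|$ and $|H^-|$ are both smaller than $H$, which is a contradiction. ∎

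### C.2 Proof of Theorem 4.4

**Construction.** Take $Z,\alpha,\Phi$ from Lemma B.1 with $k=d-2$ and $R=\lfloor m/4d\rfloor$. Use Appendix B.2 with this $\alpha$ and $K=\lfloor\log_2M\rfloor+2$. For each $z\in Z$, the pool contains:

- the points $(z\pm\eta u,v)$ for $v\in V$, with label $\pm1$;
- the points $(z\mp\kappa u,p)$ for $p\in Y^\pm$, with label $\pm1$.

Let $\Phi_1$ be the first coordinate of $\Phi$. The teachers are
$$g_\theta(x,v)=\Phi_1(x)+s_\theta(v),\qquad\theta\in[N].$$
They have $4(d-2)R+6\le m$ neurons. We have $\Phi_1(z+tu)=t$ for $|t|\le\alpha$, and $\eta\le\kappa\le\alpha<1$. So (2) gives the first trap condition.

**No student fits.** Given $f\in\mathcal N^+(2,M)$, discard its zero neurons, normalize the others, and take $\mathcal G$ from Lemma B.2. Since $|\mathcal G|\le5M^2\le R^{d-2}$, Lemma B.1 gives $z\in Z$ with $|g(z,0)|\ge\alpha\|g(\cdot,0)\|$ for all $g\in\mathcal G$. Then
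$$\|g(z,\cdot)\|=|g(z,0)|+\|\nabla_vg\|_1\ge\alpha\|g\|,$$
which is (3). If $f$ labels all the fence points correctly, then (4) holds. Lemma B.2 then gives $p\in Y^+$ with $f(z-\kappa u,p)<0$. This point has label $+1$, so $f$ mislabels it.

**Precision.** We have $\log(1/\tau)=O(d^3\log m)$ and $K=O(d\log m)$. Hence $\log(1/\eta)=O(\log N+d^4\log^2m)$. All coordinates and teacher weights can be written over one denominator with this many bits, and the numerators obey the same bound. ∎

## D Deferred Proofs in Sections 5 and 6

### D.1 Proof of Proposition 5.1

Take $Z,\alpha,\Phi$ from Lemma B.1 with $k=d$. Replace each pool point $x$ by the points $z+\alpha x$ for $z\in Z$, all with the label of $x$. Replace each teacher $g_\theta$ by $g_\theta(\Phi(\cdot)/\alpha)$. This adds one hidden layer of width $4dR\le m$. At $z+\alpha x$ the new teacher takes the value $g_\theta(x)$, so the first trap condition is preserved.

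Let $f\in\mathcal N^+(L+1,M)$. Its first layer has at most $R^d$ preactivations $\ell_i$, so some $z\in Z$ satisfies $|\ell_i(z)|\ge\alpha\|\ell_i\|$ for all of them. The first hidden layer is then affine on $z+[-\alpha,\alpha]^d$ and can be absorbed into the later layers. Thus $x\mapsto f(z+\alpha x)$ agrees on $[-1,1]^d$ with a member of $\mathcal N^+(L,M)$. That member mislabels a point $x$ of the old pool, so $f$ mislabels $z+\alpha x$.

Each application adds $O(\log(1/\alpha))=O(d^3\log m)$ bits to the coordinates and the teacher weights, written over a common denominator. ∎

### D.2 Proof of Theorem 6.1

We use two standard facts.

- Any $t$ affine functions on $\mathbb R^d$ produce at most $\sum_{i\le d}\binom ti\le(t+1)^d$ activation patterns.
- For a set system of VC dimension $\nu\ge1$ and any probability measure, there is a multiset of $O(\nu)$ elements whose empirical measure is within $1/10$ of the true measure on every set (Li et al., 2001).

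**A small majority is a center.** Consider $t$ teachers side by side. Once the patterns of the earlier layers are fixed, the preactivations of the next layer are affine in the input. So the teachers produce at most $(tm+1)^{dL}$ label vectors as the input varies. If they produce all $2^t$ vectors, then $t=O(dL\log(dLm))$. This bounds the VC dimension of the sets $\{h:h(x)=+1\}$, $x\in X$.

By the second fact, some list of at most $Q$ teachers matches the measure to within $1/10$ at every pool point. At most half of them disagree with their majority vote at any point. The majority vote is therefore a $3/5$-center.

**One more layer.** The pool is finite. So for large $\Gamma$, the function $(\Gamma g)_+-(\Gamma g-1)_+$ equals the indicator of $g>0$ on the pool. Each voter's indicator thus lies in $\mathcal N(L+1,m)$. Adding the indicators and subtracting half their number gives the majority vote in $\mathcal N(L+1,Qm)$.

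**The same depth.** Let $L\ge3$, so that each voter's indicator has at least three hidden layers. We replace the first three by two. Let $\sigma(x)\in\{0,1\}^m$ be the activation pattern of the first layer. It takes at most $P_m$ values $\pi$. On the inputs with pattern $\pi$, the $j$-th neuron of the second layer equals $(\ell_{\pi,j}(x))_+$ for an affine function $\ell_{\pi,j}$.

The new first layer computes all the $(\ell_{\pi,j})_+$. With $2m$ more neurons it computes $\sigma(x)$ exactly on the pool, as above. For each $\pi$, and each neuron of the old third layer with weights $w_j$ and bias $b$, the new second layer computes
$$\Big(\sum_jw_j(\ell_{\pi,j}(x))_++b-\Gamma\sum_{i=1}^m|\sigma_i(x)-\pi_i|\Big)_+.$$
The last sum is affine in the binary vector $\sigma(x)$. For large $\Gamma$, this neuron vanishes on the pool unless $\pi=\sigma(x)$, and in that case it equals the old neuron. The following layer sums over $\pi$.

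Each voter now has depth $L$ and width at most $(P_m+2)m$. Their majority vote lies in $\mathcal N(L,Q(P_m+2)m)$. ∎
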